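# Identity testing under label mismatch: every reference, and the exact worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonne and Wimmer showed that identity testing over a domain of size $n$ takes $\Theta(\log^2 n)$ samples when the unknown distribution is promised to be a relabeling of the reference. This bound is for the worst reference and a fixed distance $\varepsilon$. We extend it to every reference: at fixed distance, and up to a constant factor in that distance, the complexity is the square of the number of distinct values needed to approximate the reference. Below the birthday bound, we obtain a formula with universal constants for all $\varepsilon$. We then determine the worst-case complexity up to a factor $1+o(1)$. Finally, we locate the exact tolerance at which the complexity becomes polynomial in $n$, and compute the exponent beyond it.

## 1 Introduction

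Suppose that the frequencies of $n$ categories are known, and that a new batch of records arrives whose category codes may have been scrambled. How many records must be read to tell whether the scrambling matters? If all categories are equally frequent, none. For other frequencies the answer grows with $n$, and one would like to know which feature of the frequencies is responsible.

This is *identity testing under promise of permutation*, introduced by Canonne and Wimmer [CW21]. A tester knows a distribution $q$ over $[n]$, and receives i.i.d. samples from some $p$ in the set $\Pi_n(q)$ of relabelings of $q$. With probability at least $2/3$, it must

- accept if $d_{\rm TV}(p,q)\le\varepsilon'$;
- reject if $d_{\rm TV}(p,q)>\varepsilon$.

The problem is called *tolerant* when $\varepsilon'>0$. For $\varepsilon'=0$, the main theorem of [CW21] places the worst-case sample complexity between $\Omega(\log^2 n/\varepsilon^2)$ (for $\varepsilon=\tilde\Omega(n^{-1/4})$) and $O(\log^2 n/\varepsilon^4)$.

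### 1.1 Our results

Let $\mathsf m(q,\varepsilon)$ be the non-tolerant sample complexity for the reference $q$. Sort the domain by probability, and cut it into consecutive buckets so that $q$ is within $\ell_1$ distance $\varepsilon$ of a vector constant on each bucket. Over all such cuts, let $k(\varepsilon)$ be the least number of buckets. Let $V(\varepsilon)$ be the least *variance of the bucket number* of a sample from $q$.

**Theorem 1** (Theorems 3.1 and 3.3, Corollary 3.6). *There are universal $c,C>0$ such that, for every $q$ and $\varepsilon$ for which some relabeling of $q$ is $\varepsilon$-far from $q$,*
$$c\min\left\{\frac{V(112\varepsilon)}{\varepsilon^2}+\frac1\varepsilon,\ \frac1{\|q\|_2}\right\}\le \mathsf m(q,\varepsilon)\le C\left(\frac{V(\varepsilon/2)}{\varepsilon^2}+\frac1\varepsilon\right).$$
*Moreover, whatever the value of $\|q\|_2$, with $c_\varepsilon>0$ depending only on $\varepsilon$,*
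$$c_\varepsilon\, k(114\varepsilon)^2\le \mathsf m(q,\varepsilon)\le C\,k(\varepsilon/2)^2/\varepsilon^2 .$$

The $\Theta(\log^2n)$ bound is thus the extreme case $k=\Theta(\log n)$.

As an example, take $q_i\propto i^{-s}$ with $s\ge 0$ fixed, and a small fixed $\varepsilon$. If $s\neq1$, nearly all the mass lies in $O(1)$ dyadic ranges of probabilities, so $O(1)$ samples suffice. If $s=1$, each dyadic range has mass $O(1/\log n)$, so the complexity is $\Theta(\log^2 n)$.

The term $1/\|q\|_2$ cannot simply be deleted, since for fixed $q$ the complexity stays bounded as $\varepsilon\to0$. Beyond this birthday bound, we do not determine the dependence on $\varepsilon$ for individual references. For the worst reference, however, we obtain even the leading constant. Let $z_\beta$ be the upper $\beta$-quantile of the standard Gaussian.

**Theorem 2** (Theorems 4.1 and 4.3). *Fix $\beta\in(0,1/2)$. If $\varepsilon$ is bounded away from $1$ and $n\varepsilon^4\to\infty$, then the worst-case sample complexity with both error probabilities at most $\beta$ is*
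$$(1+o(1))\,\kappa(\varepsilon)\,z_\beta^2\,\ln^2(n\varepsilon^4).$$
*The function $\kappa$ is defined in (4), and $\kappa(\varepsilon)\sim 1/(12\varepsilon^4)$ as $\varepsilon\to0$.*

The optimal tester is a smoothed rank test, whose scores tend to Wilcoxon's as $\varepsilon\to0$.

Our last result involves the optimal Pinsker function $D(\varepsilon)=\min\{\mathrm{KL}(P\|Q):d_{\rm TV}(P,Q)=\varepsilon\}$.

**Theorem 3** (Theorems 5.1 and 5.2). *Fix $\varepsilon\in(0,1)$ and $a>0$. With tolerance $\varepsilon'=a/\ln n$, the worst-case sample complexity is $\Theta(\log^2 n)$ if $a<D(\varepsilon)$, and $n^{1-D(\varepsilon)/a+o(1)}$ otherwise.*

For $\varepsilon=1/4$, the multiplicative lower bound of [CW21] gives the exponent $\frac12-\frac{\ln 2}{4a}$. The true exponent is $1-D(1/4)/a\approx1-0.127/a$.

### 1.2 Previous work

The closest work is [CW21]. Our worst-case lower bounds refine its idea of cascading mass through geometrically spaced levels. Bucketing by reference probability goes back to [BFF+01].

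Without the promise, identity testing takes $\Theta(\sqrt n/\varepsilon^2)$ samples [Pan08, VV17], and its tolerant version is studied in [VV11, CJKL22]. Bounds for individual references were given in [VV17, BCG19], with a constant-factor loss in $\varepsilon$ as in Theorem 1. That loss has recently been removed; see [Zha26] and the references there. Sharp constants for uniformity testing appear in [GP22, Kip23]. These results do not determine the complexity under the promise, which makes their hardest reference, the uniform distribution, trivial. A $\log^2 n$ term also arises, through cross-entropy, in entropy equivalence testing [CPSY26].

We use several existing ideas:

- the duality between tests and convex hulls of alternatives (see [GJN15]);
- rounding by contention resolution [CVZ14];
- the parametrization in [FHT03] of Vajda's function $D$ [Vaj70];
- Valiant's method of matching moments by modifying a small amount of mass [Val11].

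**Organization.** Section 3 treats a given reference, Section 4 the worst case, and Section 5 tolerance. Each gives the upper bound and then the lower bound.

## 2 Preliminaries

Our upper bounds use the promise only through the identity
$$\sum_iG(p_i)=\sum_iG(q_i)\qquad\text{for all } p\in\Pi_n(q)\text{ and all functions }G.\tag{1}$$

**Bucketings.** Assume $q_1\le\dots\le q_n$, and write $q_S$ for the restriction of $q$ to $S\subseteq[n]$, without normalization. Let
$$\Delta(S)=\min_\theta\sum_{i\in S}|q_i-\theta| .$$
A median attains the minimum, and $\Delta(S)\le q(S)$.

A *bucketing* of $S$ is a nondecreasing map $\ell:S\to\mathbb Z$, and its nonempty level sets are its buckets. Its *distortion* is the sum of $\Delta(B)$ over its buckets $B$. Its *variance* is $\min_{t\in\mathbb R}\sum_{i\in S}q_i(\ell(i)-t)^2$. Composing $\ell$ with a $1$-Lipschitz map cannot increase the variance, so we may always number the buckets consecutively.

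Among bucketings of $S$ with distortion at most $\varepsilon$, let $V_S(\varepsilon)$ be the least variance and $k_S(\varepsilon)$ the least number of buckets. We omit $S$ when $S=[n]$.

**Lemma 2.1.** *Given a bucketing of variance $v$ and $\gamma>0$, there is a bucketing with variance at most $v$, with at most $2\sqrt{v/\gamma}+3$ buckets, and with distortion larger by at most $\gamma$.*

*Proof.* Let $t$ attain the variance. Merge all buckets numbered above $t+\sqrt{v/\gamma}$, and likewise all those below $t-\sqrt{v/\gamma}$. By Chebyshev's inequality, the merged buckets have total mass at most $\gamma$. ∎

**The optimal Pinsker inequality.** For $y>0$, put $s_-=\ln\frac{y}{e^y-1}$ and $s_+=s_-+y$. Then $s_-<0<s_+$ and $e^{s_+}-e^{s_-}=y$. Hence $\Lambda(y)=e^{s_\pm}-1-s_\pm$ does not depend on the sign. Define
$$\phi=\Lambda/y,\qquad \tau=\Lambda'=\phi+y\phi',\qquad K=y\tau-\Lambda=y^2\phi'.$$

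For $s,s'>0$, distributions $P,Q$ form an *$(s,s')$-pair* if $P/Q$ takes only the values $e^s$ and $e^{-s'}$. With $\psi(s)=se^s-e^s+1$, such a pair satisfies
$$\frac1{d_{\rm TV}(P,Q)}=\frac1{e^s-1}+\frac1{1-e^{-s'}},\qquad \frac{\mathrm{KL}(P\|Q)}{d_{\rm TV}(P,Q)}=\frac{\psi(s)}{e^s-1}+\frac{\psi(-s')}{1-e^{-s'}}.\tag{2}$$

**Lemma 2.2.**

1. *An $(s_+,-s_-)$-pair has distance $\tau(y)$ and divergence $K(y)=D(\tau(y))$.*
2. *The map $t\mapsto\phi(1/t)$ is convex on $(0,\infty)$.*
3. *On $[0,\infty)$, the function $\phi$ is smooth and concave, with $\phi'>0$ and $\phi(y)=y/8+O(y^3)$. The function $\tau$ increases from $0$ to $1$, with $\tau'>0$.*

*Proof.* Differentiation gives $s_+'=(1-e^{s_-})/y>0$ and $s_-'=(1-e^{s_+})/y<0$. Hence $\tau=(e^{s_+}-1)(1-e^{s_-})/y$. This is the distance in (2), so $\tau\le1$, and $\tau'>0$ for $y>0$.

For any distributions $P,Q$ and any real $s$,
$$P_i\ln(P_i/Q_i)-P_i+Q_i\ge s(P_i-Q_i)-Q_i(e^s-1-s),$$
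with equality when $P_i=e^sQ_i$. Take $s=s_+$ where $P_i>Q_i$ and $s=s_-$ elsewhere, and sum. This gives $\mathrm{KL}\ge y\,d_{\rm TV}-\Lambda(y)$, with equality for $(s_+,-s_-)$-pairs, which proves item 1. It also shows that $\phi(1/t)=\max_{P,Q}(d_{\rm TV}-t\,\mathrm{KL})$, which proves item 2.

Finally, $\Lambda(2s)=s\coth s-1+\ln(\sinh s/s)$. With $\mathcal L(s)=\coth s-1/s$, this reads
$$\phi(y)=\tfrac12\mathcal L(y/2)+\tfrac12\int_0^1\mathcal L(ry/2)\,dr .$$
The function $\mathcal L(s)=s/3+O(s^3)$ is smooth, has positive derivative, and tends to $1$. It is concave on $[0,\infty)$ by Lazarević's inequality $\cosh s\le(\sinh s/s)^3$ [Mit70]. As $\phi\le\tau\le1$ and $\tau'(0)=1/4$, item 3 follows. ∎

We also use Roos's Poisson approximation theorem, in the form used in [Val11].

**Theorem 2.3** ([Roo99]). *Let $X_1,\dots,X_N$ be independent nonnegative integer random variables, and let $F_t=|\{i:X_i=t\}|$. The total variation distance between $(F_t)_{t\ge1}$ and a vector of independent Poisson variables with the same means is $O\big(\sum_{t\ge1}\max_i\Pr[X_i=t]\big)$.*

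## 3 Testing a given reference

### 3.1 Upper bound

**Theorem 3.1.** *For every $q$, $\varepsilon\in(0,1]$ and $\beta\in(0,1/3]$, Algorithm 1 distinguishes $p=q$ from $d_{\rm TV}(p,q)>\varepsilon$ with error at most $\beta$, using*
$$O\big((V(\varepsilon/2)/\varepsilon^2+1/\varepsilon)\log(1/\beta)\big)$$
*samples from $p\in\Pi_n(q)$.*

> **Algorithm 1.** Let $v=V(\varepsilon/2)$.
> 1. Using Lemma 2.1, take a bucketing $\ell$ of $[n]$ onto $[k]$ with variance at most $v$, distortion at most $3\varepsilon/4$, and $k\le4\sqrt{v/\varepsilon}+3$.
> 2. Set $\eta=\min\{\varepsilon/(16v),1/(2k)\}$ and $Z(i)=\eta(\mathbb E_q\ell-\ell(i))$.
> 3. Draw $m=\lceil16\ln(1/\beta)/(\eta\varepsilon)\rceil$ samples $i_1,\dots,i_m$.
> 4. Reject if and only if $\prod_t(1-Z(i_t))\le e^{-3m\eta\varepsilon/16}$.

*Proof.* The key fact is that a relabeling far from $q$ must lower the average bucket number.

**Claim 3.2.** *If a bucketing $\ell$ of $[n]$ onto $[k]$ has distortion $d$, then $\mathbb E_q\ell-\mathbb E_p\ell\ge d_{\rm TV}(p,q)-d$ for all $p\in\Pi_n(q)$.*

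*Proof.* Let $\theta_b$ be a median of the probabilities in bucket $b$, and let $G(x)=\sum_b(x-\theta_b)_+$. Up to an additive constant, $G(x)-(b-\frac12)x-\frac12|x-\theta_b|$ equals
$$\sum_{b'<b}(\theta_{b'}-x)_++\sum_{b'>b}(x-\theta_{b'})_+ .$$
This expression is nonnegative, and it vanishes at $x=q_i$ if $\ell(i)=b$. For such $i$,
$$G(p_i)-G(q_i)-(b-\tfrac12)(p_i-q_i)\ge\tfrac12\big(|p_i-\theta_b|-|q_i-\theta_b|\big)\ge\tfrac12|p_i-q_i|-|q_i-\theta_b| .$$
Sum over $i$ and apply (1). ∎

Since $|Z|\le1/2$ and $\mathbb E_qZ=0$, we have
$$\mathbb E_q(1-Z)^{-1}\le1+2\eta^2v\le1+\eta\varepsilon/8 .$$
If $p$ is $\varepsilon$-far, the claim gives $\mathbb E_p(1-Z)\le1-\eta\varepsilon/4$. By Markov's inequality, both errors are at most $e^{-m\eta\varepsilon/16}\le\beta$. Finally, $2k/\varepsilon\le4v/\varepsilon^2+10/\varepsilon$, so $1/(\eta\varepsilon)=O(v/\varepsilon^2+1/\varepsilon)$. ∎

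### 3.2 Lower bound

Swap the lightest and heaviest elements of $S$, then the second lightest and second heaviest, and so on. The final distribution is at distance $\Delta(S)$ from $q$. By the triangle inequality, no relabeling within $S$ is farther. Thus $\Delta(S)>\varepsilon$ says exactly that some relabeling within $S$ is $\varepsilon$-far.

**Theorem 3.3.** *For every $q$, every $\varepsilon>0$ and every $S\subseteq[n]$ with $\Delta(S)>\varepsilon$,*
$$\mathsf m(q,\varepsilon)=\Omega\left(\min\left\{\frac{V_S(112\varepsilon)}{\varepsilon^2}+\frac1\varepsilon,\ \frac1{\|q_S\|_2}\right\}\right).$$

*Proof.* Stop the swaps above as soon as the distance exceeds $\varepsilon$. It is then at most $\varepsilon+\|q_S\|_2$, so
$$\mathsf m(q,\varepsilon)\ge\frac1{3(\varepsilon+\|q_S\|_2)} .$$
Put $\gamma=16\varepsilon$ and $v=V_S(7\gamma)$. This bound proves the theorem unless $v\ge18\gamma$ and $\|q_S\|_2\le\varepsilon/120$, which we now assume.

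We first find a fractional family of swaps whose effects nearly cancel, and then round it. A *fractional matching* assigns weights $x_e\ge0$ to the pairs $e=\{i,j\}\subseteq S$, with total weight at most $1$ at each element. Let $d_e=|q_i-q_j|$, and define
$$\mathrm{cost}(x)=\sum_ex_ed_e,\qquad a_i(x)=\sum_jx_{ij}(q_j-q_i),\qquad \chi(x)=\sum_{i\in S}\frac{a_i(x)^2}{q_i},$$
with $0/0=0$.

**Claim 3.4.** *Some fractional matching has $\mathrm{cost}(x)=\gamma$ and $\chi(x)\le1152\gamma^2/v$.*

*Proof.* Let $\eta=288\gamma/v$. It suffices to find $x$ with $\mathrm{cost}(x)-\chi(x)/(4\eta)\ge\gamma$, because scaling it down to cost $\gamma$ gives $\chi\le4\eta\gamma$. Suppose there is no such $x$. We will build a bucketing that contradicts the definition of $v$.

Completing the square shows that
$$\mathrm{cost}(x)-\frac{\chi(x)}{4\eta}=\inf_{g\in\mathbb R^S}\Big[\sum_{\{i,j\}}x_{ij}\big(d_{ij}-(g_i-g_j)(q_i-q_j)\big)+\eta\sum_iq_ig_i^2\Big].$$
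The bracket is convex in $g$ and affine in $x$, and $x$ ranges over a compact convex set. The minimax theorem, followed by linear programming duality in $x$, gives $g\in\mathbb R^S$ and $b\in\mathbb R_{\ge0}^S$ with
$$b_i+b_j\ge d_{ij}-(g_i-g_j)(q_i-q_j),\qquad \sum_ib_i+\eta\sum_iq_ig_i^2<\gamma .$$

Let $\ell_0(i)$ be an integer nearest to $2g_i$. Then $|\ell_0(i)|\le4|g_i|$, so
$$\sum_iq_i\ell_0(i)^2\le v_0:=16\gamma/\eta=v/18 .$$
If $\ell_0(i)\le\ell_0(j)$, then $g_i-g_j\le1/2$, and hence $q_i-q_j\le2b_i+2b_j$. For each label $t$ in the range of $\ell_0$, define
$$\theta_t=\max\{q_i-2b_i:\ell_0(i)\le t\}.$$
These numbers are nondecreasing in $t$ and satisfy $|q_j-\theta_{\ell_0(j)}|\le2b_j$. Therefore $\sum_j|q_j-\theta_{\ell_0(j)}|\le2\gamma$.

The map $\ell_0$ need not be monotone, so let $\ell_1$ be its nondecreasing rearrangement. Matching two lists in sorted order minimizes their $\ell_1$ distance, so $\sum_j|q_j-\theta_{\ell_1(j)}|\le2\gamma$ as well. In particular, $\ell_1$ is a bucketing of distortion at most $2\gamma$. The two maps use each label equally often, which gives
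$$\sum_t\big|q(\ell_0^{-1}(t))-q(\ell_1^{-1}(t))\big|\le4\gamma .$$

Now clip $\ell_1$ to $[-T,T]$, where $T=\lceil\sqrt{v_0/\gamma}\rceil$. As $v_0\ge\gamma$, we have $T\le2\sqrt{v_0/\gamma}$. The elements with $|\ell_1|\ge T$ have mass at most $\gamma+4\gamma$, so the clipped bucketing has distortion at most $7\gamma$. Its variance is at most $v_0+4\gamma T^2\le17v_0<v$, a contradiction. ∎

For a matching $M$ on $S$, let $p_M\in\Pi_n(q)$ be obtained by swapping every pair of $M$.

**Claim 3.5.** *For every fractional matching $x$, there is a random matching $M$ such that:*

1. *$\Pr[e\in M]=x_e/8$ for every pair $e$;*
2. *$\operatorname{Var}\,d_{\rm TV}(p_M,q)\le\frac34\|q_S\|_\infty\,\mathrm{cost}(x)$;*
3. *$d_{\rm TV}\big(\mathbb E[p_M^{\otimes m}],(\mathbb Ep_M)^{\otimes m}\big)\le m^2\|q_S\|_2^2$ for every $m$.*

*Proof.* Activate each pair $e$ independently with probability $\omega_e\in[0,x_e/4]$. Let $M$ consist of the active pairs that meet no other active pair. Write $f\sim e$ when $f\ne e$ meets $e$, and note that $\sum_{f\sim e}\omega_f\le1/2$. The continuous map
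$$\omega\mapsto\Big(\frac{x_e}{8\prod_{f\sim e}(1-\omega_f)}\Big)_e$$
therefore sends $\prod_e[0,x_e/4]$ into itself. A Brouwer fixed point gives item 1.

We have $d_{\rm TV}(p_M,q)=\sum_{e\in M}d_e$. Activating $e$ either adds $e$ to $M$, or removes at most two pairs meeting $e$. The resulting change is at most $2\|q_S\|_\infty$ in absolute value, and its expected absolute value is at most $d_e+\sum_{f\sim e}\omega_fd_f$. The Efron–Stein inequality bounds the variance by
$$2\|q_S\|_\infty\sum_e\omega_e\Big(d_e+\sum_{f\sim e}\omega_fd_f\Big)\le3\|q_S\|_\infty\sum_e\omega_ed_e,$$
which gives item 2.

To sample from $p_M$, draw $j\sim q$ and output its partner in $M$, or $j$ itself if it is unmatched. The output is determined by $j$ and its connected component in the graph of active pairs. We take this component to be empty if $j\notin S$.

Compare $m$ draws that use one common graph with $m$ draws that use independent graphs. A list of draws and pairwise disjoint components is at least as likely in the first experiment as in the second. Indeed, a pair joining two of the components must be inactive once in the first experiment, and twice in the second. The distance between the experiments is thus at most the probability that two components meet in the second.

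Let $\Omega=(\omega_{ij})$, a symmetric matrix of norm at most $1/4$. By a union bound over paths, the component of a draw contains $i$ with probability at most $\big(\sum_{t\ge0}\Omega^tq_S\big)_i$. Some two components therefore meet with probability at most $\binom m2\frac{16}9\|q_S\|_2^2$. This gives item 3. ∎

Apply Claim 3.5 to the fractional matching of Claim 3.4. The distance $d_{\rm TV}(p_M,q)$ has mean $2\varepsilon$ and variance at most $\varepsilon^2/10$, so it exceeds $\varepsilon$ with probability at least $9/10$. Also,
$$\chi^2(\mathbb Ep_M\|q)=\chi(x)/64=O(\varepsilon^2/v).$$
By item 3 and Pinsker's inequality, a tester using $m$ samples must satisfy
$$\tfrac13-\tfrac1{10}\le m^2\|q_S\|_2^2+O\big(\sqrt{m\varepsilon^2/v}\big).$$
Since $v/\varepsilon^2\ge1/\varepsilon$, the theorem follows. ∎

The freedom to choose $S$ lets us ignore heavy elements.

**Corollary 3.6.** *There is a universal $C$ such that, for every $q$ and $\varepsilon\in(0,1]$, if $k=k(114\varepsilon)\ge C\ln(2/\varepsilon)/\varepsilon$ then $\mathsf m(q,\varepsilon)=\Omega(k^2/\varepsilon)$.*

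*Proof.* Let $S=\{i:q_i\le\varepsilon^2/k^4\}$, so that $\|q_S\|_2\le\varepsilon/k^2$. Cut the complement of $S$ at the powers of $1+\varepsilon$. This has distortion at most $\varepsilon$ and uses $O(\ln(k/\varepsilon)/\varepsilon)\le k/2$ buckets. Hence $k_S(113\varepsilon)\ge k/2$, and in particular $\Delta(S)>\varepsilon$. Lemma 2.1 gives $k/2\le2\sqrt{V_S(112\varepsilon)/\varepsilon}+3$. Now apply Theorem 3.3. ∎

For smaller $k$, the bound $c_\varepsilon k^2$ in Theorem 1 follows from $\mathsf m(q,\varepsilon)\ge1$. Since also $V(\varepsilon/2)\le k(\varepsilon/2)^2$, Theorem 1 is proved.

## 4 Testing in the worst case

We first define $\kappa$. For each $Y>0$, there are $\lambda>0$ and a concave function $y$ on $[0,1]$, with maximum $Y$, such that
$$-y''=\lambda\phi'(y),\qquad y(0)=y(1)=0.\tag{3}$$
To see this, solve $w''=-\phi'(w)$ from $w(0)=Y$ and $w'(0)=0$, and rescale the interval between the two zeros of $w$.

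The integral $\int_0^1\tau(y(u))\,du$ is continuous in $Y$. It tends to $0$ as $Y\to0$, and by concavity of $y$ it tends to $1$ as $Y\to\infty$. Choose $Y$ so that it equals $\varepsilon$, and set
$$A=\int_0^1y\,\phi'(y)\,du,\qquad \kappa(\varepsilon)=\frac4{\lambda A^3}.\tag{4}$$
The two theorems below hold for any such $Y$, so $\kappa$ does not depend on the choice. Integration by parts and the identity $\tau=\phi+y\phi'$ give
$$\int_0^1(y')^2=\lambda A,\qquad\int_0^1\phi(y)=\varepsilon-A.\tag{5}$$

Fix $\varepsilon_0<1$ and $\beta\in(0,1/2)$; constants in this section may depend on them. For $\varepsilon\le\varepsilon_0$, the maximum $Y$ is bounded, so $\phi'(y)\asymp1$ and $Y\asymp\lambda\asymp A\asymp\varepsilon$. As $\varepsilon\to0$, we get
$$y(u)\sim\lambda u(1-u)/16,\qquad\lambda\sim384\varepsilon,\qquad A\sim\varepsilon/2,$$
and hence $\kappa(\varepsilon)\sim1/(12\varepsilon^4)$.

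Let $\mathsf m_\beta(n,\varepsilon)$ be the worst-case complexity with both errors at most $\beta$, and put $L=\ln(n\varepsilon^4)$. Limits are taken as $L\to\infty$, uniformly in $\varepsilon\le\varepsilon_0$. The proofs use a small fixed $\eta>0$. Constants in error terms such as $O(\eta)$ do not depend on $\eta$.

### 4.1 Upper bound

**Theorem 4.1.** $\mathsf m_\beta(n,\varepsilon)\le(1+o(1))\,\kappa(\varepsilon)z_\beta^2L^2$.

*Proof.* We start with a smooth counterpart of Claim 3.2. Let $\tilde q_i=q_i+\eta/n$ and $x_i=\ln\tilde q_i$.

**Claim 4.2.** *Let $g:\mathbb R\to\mathbb R$ be continuous and nondecreasing. Suppose that for each $i$ in a set $S$ there is $y_i>0$ with $g'\ge1/y_i$ on $(x_i-y_i,x_i+y_i)$. Then there are scores $\gamma_i$, with $|\gamma_i-g(x_i)|\le1/2$, such that all $p\in\Pi_n(q)$ satisfy*
$$\mathbb E_q\gamma-\mathbb E_p\gamma\ge\frac12\sum_{i\in S}|p_i-q_i|-\sum_{i\in S}\tilde q_i\,\phi(y_i).$$

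*Proof.* Let $B_i(t)=\int_{\tilde q_i}^t(g(\ln r)-g(x_i))\,dr\ge0$. By (1),
$$\sum_iB_i(p_i+\eta/n)=\sum_ig(x_i)(q_i-p_i).$$

Fix $i\in S$, and write $s_\pm=s_\pm(y_i)$, so that $|s_\pm|<y_i$. For $r\ge\tilde q_i$, the integrand is at least $\min\{\ln(r/\tilde q_i),s_+\}/y_i$. For $r\le\tilde q_i$, it is at most $\max\{\ln(r/\tilde q_i),s_-\}/y_i$. Since $\int_1^{e^s}(s-\ln r)\,dr=e^s-1-s$, integration gives
$$y_iB_i(t)\ge s_\pm(t-\tilde q_i)-\tilde q_i\Lambda(y_i),$$
where the sign is that of $t-\tilde q_i$. With $c_i=(s_++s_-)/(2y_i)\in[-\frac12,\frac12]$, this says
$$B_i(t)\ge\tfrac12|t-\tilde q_i|+c_i(t-\tilde q_i)-\tilde q_i\phi(y_i).$$
Take $\gamma_i=g(x_i)+c_i$ on $S$ and $\gamma_i=g(x_i)$ elsewhere, and sum. ∎

*The scores.* Let $S=\{i:q_i\le\varepsilon^4\}$ and $x^*=\ln(2\varepsilon^4)+2/\eta$. Draw $i$ from $\tilde q/(1+\eta)$, and let $X=\min\{x_i,x^*\}$. Then $X$ lies in $[\ln(\eta/n),x^*]$, an interval of length $(1+o(1))L$.

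Let $Z$ be an independent Laplace variable of scale $\sqrt L$, and let $F$ be the distribution function of $X+Z$. Then $U=F(X+Z)$ is uniform on $[0,1]$. Define
$$J(u)=-\frac{L\,y'(u)}{\lambda A},\qquad g_0(x)=\mathbb E\,J(F(x+Z))+\frac\eta\varepsilon(x-x^*),\qquad g(x)=g_0(\min\{x,x^*\}).$$

By (5), $\sigma^2:=\int_0^1J^2=L^2/(\lambda A)\asymp L^2/\varepsilon^2$, and by (3), $|J|=O(\sigma)$. Also by (3),
$$H:=(J\circ F)'=\frac LA\,\phi'(y\circ F)\,F'>0 .$$
Thus $g_0'(x)=\mathbb EH(x+Z)+\eta/\varepsilon$, and the form of the Laplace density gives $g_0'(x+t)\ge e^{-|t|/\sqrt L}g_0'(x)$. For large $L$, Claim 4.2 therefore applies with
$$y_i=(1+\eta)/g_0'(x_i)\le2/\eta .$$

The linear part of $g_0(X)$ is $O(\eta\sigma)$. The other part is $\mathbb E[J(U)\mid X]$, whose second moment is at most $\sigma^2$. Since $q\le\tilde q$, the scores satisfy
$$|\gamma_i|=O(\sigma),\qquad\mathbb E_q\gamma^2\le(1+O(\eta))\sigma^2.\tag{6}$$

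*The shift of the mean.* By concavity of $\phi$, and then by Jensen's inequality for $t\mapsto\phi(1/t)$,
$$\sum_{i\in S}\tilde q_i\phi(y_i)\le(1+\eta)^2\,\mathbb E\,\phi\Big(\frac1{g_0'(X)}\Big)\le(1+\eta)^2\,\mathbb E\,\phi\Big(\frac1{H(X+Z)+\eta/\varepsilon}\Big).$$
With probability $1-o(1)$, the variable $X+Z$ lies in a fixed interval $I$ of length $(1+o(1))L$. The complementary event contributes at most $o(1)\phi(\varepsilon/\eta)=o(\varepsilon)$. On $I$, we bound $\phi$ by its tangent at $y(U)$:
$$\phi\Big(\frac1{H(X+Z)}\Big)\le\big[\phi(y(U))-y(U)\phi'(y(U))\big]+\frac{A}{L\,F'(X+Z)} .$$
The bracket is nonnegative, and has mean $\varepsilon-2A$ by (4) and (5). The last term, integrated over the event $X+Z\in I$, gives $A|I|/L$. Altogether,
$$\sum_{i\in S}\tilde q_i\phi(y_i)\le\varepsilon-A+O(\eta\varepsilon).$$
So if $p$ is $\varepsilon$-far and $\sum_{i\notin S}|p_i-q_i|\le\eta\varepsilon$, then
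$$\mathbb E_q\gamma-\mathbb E_p\gamma\ge(1-O(\eta))A.\tag{7}$$

*The tester.* Fix $\xi>0$. The tester rejects if any of the following checks rejects.

1. Collapse $S$ to a point, leaving at most $\varepsilon^{-4}+1$ points. Run an ordinary identity test with distance $\eta\varepsilon/2$ and error $\eta$. On $N$ points at distance $d$, such a test uses $O_\eta(\sqrt N/d^2)$ samples [VV17], which here is $O_\eta(\varepsilon^{-4})$.
2. Estimate $\mathbb E_p\gamma^2$ within $\eta\sigma^2$, with error $\eta$. By (6), this takes $O_\eta(1)$ samples. Reject if the estimate exceeds $\mathbb E_q\gamma^2+\eta\sigma^2$.
3. Draw $\lceil(1+\xi)4z_\beta^2\sigma^2/A^2\rceil$ samples. Reject if their average score is below $\mathbb E_q\gamma-A/2$.

The first two checks use $o(L^2/\varepsilon^4)$ samples. They reject a far $p$ with probability at least $1-\eta$, unless (7) holds and $\mathbb E_p\gamma^2\le(1+O(\eta))\sigma^2$.

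In that remaining case, and also when $p=q$, the third check errs with probability at most
$$\Pr\big[\mathcal N(0,1)>(1-O(\eta))\sqrt{1+\xi}\,z_\beta\big]+O(\eta)+o(1).$$
This follows from (6) and the Berry–Esseen theorem if the score has variance at least $\eta\sigma^2$, and from Chebyshev's inequality otherwise. For $\eta$ small in terms of $\xi$, both total errors are below $\beta$. As $4\sigma^2/A^2=\kappa(\varepsilon)L^2$ and $\xi$ is arbitrary, the theorem follows. ∎

### 4.2 Lower bound

**Theorem 4.3.** $\mathsf m_\beta(n,\varepsilon)\ge(1-o(1))\,\kappa(\varepsilon)z_\beta^2L^2$.

*Proof.* We build a cascade from cycles that are nearly extremal for Pinsker's inequality.

Fix a step $h>0$. For integers $b,b'\ge1$, the *$(b,b')$-cycle* has $b+b'$ positions. Their heights $o_s$, in cyclic order, are
$$0,\ b,\ 2b,\ \dots,\ b'b,\ b'(b-1),\ \dots,\ b' .$$
Let $Q$ be the distribution with $Q_s\propto e^{ho_s}$, and let $P_s=Q_{s+1}$. This is an $(hb,hb')$-pair. Since $P$ and $Q$ have the same entropy,
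$$\mathrm{KL}(P\|Q)=h\sum_s(Q_s-P_s)o_s.\tag{8}$$

The next claim superposes translates of such cycles. It takes the following data, where $c>0$ is a constant.

- A step $h\asymp\varepsilon$ and a width $L'\to\infty$, such that $v_{\max}:=2e^{L'}/n=o(\varepsilon^2/L'^2)$. We write $\delta=h/L'$.
- A function $\mu\ge c$ on an interval $I\subseteq[0,1]$, with $\int_I\mu\le1-c$.
- Boundedly many cycles of bounded length, indexed by $r$, with distances $T_r$ and divergences $K_r$.
- Functions $\nu_r\ge0$ that vanish within distance $c$ of $\mathbb R\setminus I$, with $\sum_r\nu_r\le(1-c)\mu$ on $I$.

We assume that $\mu$ and the $\nu_r$ have bounded $C^2$ norms, and put $f=\sum_rK_r\nu_r$.

**Claim 4.4.** *There is a reference $q$ consisting of levels $B_j$ (for $j\delta\in I$), one spare element of mass $\Omega(1)$, and at least $n/2-1$ elements of mass zero, where $q$ equals $v_j=2e^{jh}/n$ on $B_j$. There is also $p\in\Pi_n(q)$, equal to $q$ outside the levels and with $p_i=e^{O(\varepsilon)}q_i$, such that, uniformly in $j$,*
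$$q(B_j)=\delta\big(\mu(j\delta)+o(1)\big),\qquad p(B_j)-q(B_j)=\frac\delta{L'}\big(f'(j\delta)+o(\varepsilon^2)\big),$$
*and $d_{\rm TV}(p,q)=\sum_rT_r\int\nu_r+o(\varepsilon)$.*

*Proof.* Give $B_j$ exactly $\lfloor\delta\mu(j\delta)/v_j\rfloor$ elements, and note that $v_{\max}=o(\delta)$. The levels have total mass at most $1-c+o(1)$, so they contain at most $n/2$ elements. The spare element takes the remaining mass.

A copy of cycle $r$ based at $j$ takes one element of $B_{j+o_s}$ for each position $s$, and shifts their probabilities cyclically. For all $r$ and $j$, use as many copies as fit in mass $\delta\nu_r(j\delta)$. The mass required from $B_j$ is at most
$$\delta\sum_r\sum_sQ_s\,\nu_r((j-o_s)\delta)\le\delta\big((1-c)\mu(j\delta)+O(\delta)\big),$$
so all the copies can be chosen disjoint. The formula for the distance is a Riemann sum.

Each cycle has $\sum_s(P_s-Q_s)=0$ and $\sum_s|P_s-Q_s|=O(\varepsilon)$. By Taylor's formula and (8),
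$$p(B_j)-q(B_j)=\sum_{r,s}(P_s-Q_s)\big[\delta\nu_r((j-o_s)\delta)+O(v_{\max})\big]=\frac{\delta^2}hf'(j\delta)+O(\varepsilon\delta^3+\varepsilon v_{\max}).$$
The error is $o(\varepsilon^3/L'^2)$, as required. ∎

*Choice of the data.* Let $L'=(1-\eta)L$, so that $v_{\max}=2\varepsilon^4e^{-\eta L}$. Enlarge the solution of (3) slightly, by setting
$$\hat y=(1+\sqrt\eta)y,\qquad\hat Y=\max\hat y,\qquad w=\hat y/\hat Y,\qquad\hat A=\int_0^1\hat y\phi'(\hat y).$$
By Lemma 2.2, $\int\tau(\hat y)\ge(1+\Omega(\sqrt\eta))\varepsilon$ and $\hat A=(1+O(\sqrt\eta))A$.

Change variables to $t=\hat A^{-1}\int_0^u\hat y\phi'(\hat y)\in[0,1]$. Let $I=\{t:w\ge\eta/2\}$ and $\mu=du/dt$, so that $\mu K(\hat y)=\hat A\hat y$.

Take a smooth $\zeta$ that vanishes on $[0,\eta]$, with $0\le\zeta'\le1$ and $\zeta(w)\ge w-2\eta$. Take a smooth partition of unity $(\rho_r)$ on $[\eta,1]$, with $\rho_r$ supported within $\eta^3$ of a point $w_r\in[\eta,1]$. Set $h=\eta^3\hat Y$, and let cycle $r$ have parameters
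$$b=\lceil s_+(w_r\hat Y)/h\rceil,\qquad b'=\lceil-s_-(w_r\hat Y)/h\rceil .$$
Finally, put
$$f=\hat A\hat Y\zeta(w),\qquad\nu_r=\rho_r(w)f/K_r .$$

Where $\nu_r\ne0$, the numbers $hb$ and $hb'$ are within a factor $1+O(\eta^2)$ of $s_+(\hat y)$ and $-s_-(\hat y)$. By (2), $T_r$ and $K_r$ are then within such a factor of $\tau(\hat y)$ and $K(\hat y)$. Since $\zeta(w)\le(1-\eta)w$, this gives
$$\sum_r\nu_r=(1+O(\eta^2))\,\mu\,\frac{\zeta(w)}w\le(1-\eta/2)\mu .$$
Since $\tau(\hat y)/w=O(\varepsilon)$, it also gives
$$\sum_rT_r\int\nu_r\,dt\ge(1-O(\eta^2))\int_0^1\tau(\hat y)\Big(1-\frac{2\eta}w\Big)du\ge(1+\Omega(\sqrt\eta))\varepsilon .$$

The remaining hypotheses hold with constants depending on $\eta$. Indeed, (3) bounds the derivatives of $w$ in $u$, we have $dt/du\asymp w\ge\eta/2$ on $I$, and $K_r\asymp w_r^2\varepsilon^2$. Also, the set $\{u:w<\eta/2\}$ has measure $\Omega(\eta)$, so $\int_I\mu\le1-\Omega(\eta)$. Claim 4.4 thus yields $q$ and an $\varepsilon$-far $p\in\Pi_n(q)$.

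*Indistinguishability.* Fix $\xi>0$, and let $m=\lfloor(1-\xi)\kappa(\varepsilon)z_\beta^2L^2\rfloor$. Let $\pi$ permute each level uniformly and independently. Every $p\circ\pi$ is an $\varepsilon$-far relabeling of $q$. With $\bar p=\mathbb E[p\circ\pi]$ and $d=p-\bar p$,
$$1+\chi^2\big(\mathbb E(p\circ\pi)^{\otimes m}\,\big\|\,\bar p^{\otimes m}\big)=\mathbb E\Big(1+\sum_i\frac{d_id_{\pi(i)}}{\bar p_i}\Big)^m\le\prod_j\mathbb E\exp\Big(m\sum_{i\in B_j}\frac{d_id_{\pi(i)}}{\bar p_i}\Big).$$
The sum over $B_j$ has mean zero, and a transposition changes it by $O(\varepsilon^2v_j)$. Exposing $\pi$ one value at a time, the Azuma–Hoeffding bound shows that the product is at most
$$\exp\Big(O\big(m^2\varepsilon^4\textstyle\sum_j|B_j|v_j^2\big)\Big)\le\exp\big(O(m^2\varepsilon^4v_{\max})\big)=\exp\big(O(L^4e^{-\eta L})\big)=1+o(1).$$

It remains to compare $\bar p^{\otimes m}$ with $q^{\otimes m}$. By Claim 4.4, $\bar p/q\to1$ uniformly on the support of $q$, and
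$$L'^2\chi^2(\bar p\|q)=\int_I\frac{(df/dt)^2}\mu\,dt+o(\varepsilon^4)=\int_0^1\Big(\frac{df}{du}\Big)^2du+o(\varepsilon^4)\le(1+O(\sqrt\eta))\lambda A^3 .$$
The last step uses $|df/du|\le\hat A|\hat y'|$ and (5).

For $\eta$ small in terms of $\xi$, every limit point $s^2$ of $m\chi^2(\bar p\|q)$ is therefore less than $4z_\beta^2$. Along a corresponding subsequence, Lindeberg's theorem shows that the log-likelihood ratio converges to $\mathcal N(-s^2/2,s^2)$ under $q$ and to $\mathcal N(s^2/2,s^2)$ under $\bar p$. The least possible sum of the two errors then tends to $2\Pr[\mathcal N(0,1)>s/2]>2\beta$. So $m$ samples do not suffice. ∎

## 5 Tolerant testing

In this section, $\varepsilon\in(0,1)$ and $a>0$ are fixed, and $\varepsilon'=a/\ln n$. Constants may depend on all fixed parameters. Theorem 3 follows from the next two theorems, together with the $\Omega(\log^2n)$ bound of Theorem 4.3.

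### 5.1 Upper bound

**Theorem 5.1.** *If $\alpha\in(0,1]$ and $a\alpha<D(\varepsilon)$, then $O(n^{1-\alpha}+\log^2n)$ samples suffice for every reference.*

*Proof.* Choose the number $y$ with $\tau(y)=\varepsilon$, so that $\varepsilon-\phi(y)=D(\varepsilon)/y$. Choose $\eta\in(0,1)$ with $4\eta<(D(\varepsilon)-a\alpha)/y$. Let $\theta=n^{\alpha-1}$ and $S=\{i:q_i\le\theta\}$.

At most $1/\theta$ elements lie outside $S$. The empirical distribution of $O(1/\theta)$ samples therefore estimates $\sum_{i\notin S}|p_i-q_i|$ within $\eta$, with probability $9/10$. Reject if the estimate exceeds $3\eta$. When the estimate is accurate and $n$ is large, a close $p$ passes, and any $p$ that passes has $\sum_{i\notin S}|p_i-q_i|\le4\eta$.

Apply Claim 4.2 with $y_i=y$ and $g(x)=\min\{x,\ln(2\theta)+y\}/y$. The scores lie in an interval of length $(\alpha\ln n+O(1))/y$. A close $p$ thus has
$$\mathbb E_q\gamma-\mathbb E_p\gamma\le a\alpha/y+o(1),$$
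whereas a far $p$ that passes has
$$\mathbb E_q\gamma-\mathbb E_p\gamma\ge\varepsilon-2\eta-(1+\eta)\phi(y)\ge D(\varepsilon)/y-3\eta .$$
The gap is at least $\eta-o(1)$. By Hoeffding's inequality, $O(\log^2n)$ further samples separate the two cases with probability $9/10$. ∎

### 5.2 Lower bound

**Theorem 5.2.** *If $D(\varepsilon)/a<\alpha<1$ and $0<2\eta<1-\alpha$, then some reference requires $\Omega(n^{1-\alpha-2\eta})$ samples.*

*Proof.* The far instance is a cascade. The close instance moves the same net mass by direct swaps. We then adjust both so that their low moments nearly agree on every level.

*The far instance.* By Lemma 2.2 and (2), there are a constant step $h$ and a cycle with distance $T_1>\varepsilon$ and divergence $K_1<a\alpha$. For a small $c>0$, take $\mu=1$ on $I=[c,1-c]$. Take a smooth unimodal $\nu_1$, with values in $[0,1-c]$ and support in $[2c,1-2c]$, such that $T_1\int\nu_1>\varepsilon$.

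Apply Claim 4.4 with $L'=\alpha\ln n$, so that $v_{\max}=2n^{\alpha-1}$. We obtain $q$ and $p$ with $d_{\rm TV}(p,q)\ge\varepsilon+\Omega(1)$. There are $O(\log n)$ levels, each of mass $\Theta(1/\log n)$. The differences $p(B_j)-q(B_j)$ are $O(1/\log^2n)$. Since $\int|\nu_1'|\le2$, they satisfy
$$\frac12\sum_j|p(B_j)-q(B_j)|\le\frac{K_1+o(1)}{\alpha\ln n}\le\frac{a-\Omega(1)}{\ln n}.\tag{9}$$

*The close instance.* Permuting the probabilities among the levels cannot increase the mass of $\bigcup_{j\ge j_0}B_j$, for any $j_0$. The level masses of $p$ therefore arise from those of $q$ by sending amounts $t_{jj'}$ from levels $j$ that lose mass to levels $j'<j$ that gain mass.

Realize each transfer by $\lfloor t_{jj'}/(v_j-v_{j'})\rfloor$ swaps between $B_j$ and $B_{j'}$. As $v_j/v_{j'}\ge e^h$, the swaps involve mass $O(1/\log^2n)$ in each level, so they can be chosen disjoint. The result is some $p'\in\Pi_n(q)$ whose distance to $q$ is bounded by (9), and which satisfies
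$$|p'(B_j)-p(B_j)|=O(v_{\max}\log n).$$

*Matching moments.* Set
$$\theta=n^\eta v_{\max},\qquad m=n^{-\eta}/\theta=\tfrac12n^{1-\alpha-2\eta},\qquad R=\lceil2/\eta\rceil .$$
Let $M_{j,r}=\sum_{i\in B_j}\big(p_i^r-(p_i')^r\big)$. By (1), $\sum_jM_{j,r}=0$. For each $j$, solve the Vandermonde system
$$\sum_{k=1}^RN_{j,k}\,k^r=M_{j,r}/\theta^r\qquad(1\le r\le R).$$
The right side is $o(1)$ for $r=1$. For $r\ge2$, its absolute value is at most $v_{\max}^{r-1}/\theta^r\le m$. Hence $N_{j,k}=O(m)$, and by linearity $\sum_jN_{j,k}=0$.

Round down the partial sums of $N_{j,k}$ over $j$. This makes every $N_{j,k}$ an integer, changes it by less than $1$, and preserves the zero sums. Put $N_{j,0}=-\sum_{k\ge1}N_{j,k}$, and write $N^\pm$ for positive and negative parts.

We now modify $q$, using elements of mass zero and taking mass from the spare element.

- Add to each level $B_j$ exactly $\sum_kN^+_{j,k}=\sum_kN^-_{j,k}$ new elements of probability $v_j$.
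- For each $0\le k\le R$, create $\sum_jN^+_{j,k}=\sum_jN^-_{j,k}$ *helpers* of probability $k\theta$.

This needs $O(m\log n)=o(n)$ elements and mass $O(n^{-\eta}\log n)$.

Among the new elements of $B_j$, let $N^+_{j,k}$ have probability $k\theta$ under $p'$, and let $N^-_{j,k}$ have probability $k\theta$ under $p$. Assign the displaced probabilities $v_j$ to the helpers, in the same way under $p$ and $p'$. Both distributions are now relabelings of the new $q$. Their distances to it have changed by $O(n^{-\eta}\log n)$, so $p'$ is $\varepsilon'$-close and $p$ is $\varepsilon$-far.

Outside the levels, $p$ and $p'$ agree. Inside the levels, all probabilities are at most $R\theta$, and the new moment differences satisfy
$$|M_{j,r}|\le R(R\theta)^r\quad(r\le R),\qquad\sum_j|M_{j,r}|\le2(R\theta)^{r-1}\quad(r>R).\tag{10}$$

*Indistinguishability.* Permute each level uniformly at random, which preserves the distances to $q$, and draw $\mathrm{Poi}(m)$ samples. The counts outside the levels have the same law in both cases. For each level, a sufficient statistic is its fingerprint, that is, the number of its elements seen exactly $t$ times, for each $t\ge1$. These fingerprints and the outside counts are all independent.

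By Theorem 2.3, each fingerprint is within distance $O(e^{mR\theta}-1)=O(n^{-\eta})$ of a vector of independent Poisson variables with the same means. The distance between two such Poisson vectors is at most the $\ell_1$ distance between their means. Expanding $e^{-x}x^t/t!$ in powers of $x$ and using (10), the total of these $\ell_1$ distances is at most
$$\sum_j\sum_{r\ge1}\frac{(2m)^r}{r!}|M_{j,r}|=O(n^{-\eta}\log n)+O(mn^{-\eta R})=o(1).$$
The two experiments are therefore at distance $o(1)$. Since $\mathrm{Poi}(m)\ge m/2$ with probability $1-o(1)$, no tester succeeds with $m/2$ samples. ∎
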